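\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.9cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\MM}{\lVert M_\phi[x]-M_\phi[y]\rVert_{\mathrm F}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\seeproof}[1]{\begin{proof}\renewcommand{\qedsymbol}{}See #1.\end{proof}}

\allowdisplaybreaks

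\title{Stability of discrete Gabor phase retrieval on time-frequency atolls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Gabor phase retrieval asks for a signal given the magnitudes of its Gabor transform. The problem is ill-conditioned, and one remedy is to allow a separate phase on each connected piece of the signal. In finite dimensions, Alaifari and Wellershoff \cite{AW} proved such a \emph{semi-global} estimate for bandlimited signals whose pieces are separated in time. They left open the case of time-frequency \emph{atolls}. Moreover, for the Gaussian window and general signals, their constant is at best exponential in the dimension.

We prove two Lipschitz estimates on atolls, neither of which needs a band limit. The first contains the main theorem of \cite{AW}, makes it pointwise and removes its dependence on the number of pieces. The second only requires the ambiguity function of the window to dominate a Gaussian. It applies to the periodised Gaussian in every odd dimension. In even dimensions it holds with an exponentially small remainder, and some remainder is unavoidable there.

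Up to normalisation, the constant in the second estimate does not involve the dimension. It depends on the effective resistance of the atoll, the dynamic range and the width of the gaps to be bridged. Examples show that each dependence is of the right order.
\end{abstract}

\textbf{Keywords} Phase retrieval, Discrete Gabor transform, Semi-global stability, Effective resistance

\vspace{5pt}
\textbf{Mathematics Subject Classification} 42C15, 94A12, 30H20, 65T50

\section{Introduction}\label{sec:intro}

In phase retrieval, one observes the moduli of linear measurements of a signal, here a vector $x\in\C^L$, and tries to determine the signal from them. When the measurements are Gabor coefficients, this is a basic model for ptychography and for the inversion of audio spectrograms. For frames of infinite-dimensional Hilbert spaces the problem is never uniformly stable \cite{CCD}, and for the Gabor transform the stability constant can grow at least exponentially along finite-dimensional subspaces \cite{AG}. Alaifari, Daubechies, Grohs and Yin \cite{ADGY} therefore proposed to recover the transform only up to one phase on each \emph{atoll}, that is, on each connected region of the time-frequency plane in which it is large.

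Alaifari and Wellershoff \cite{AW} brought this point of view to the discrete Gabor transform. Their main theorem, recalled as theorem \ref{thm:AW} below, treats bandlimited signals and pieces separated in time. A dual result treats pieces separated in frequency. A simple example shows what remains to be done. Take the sum and the difference of two parallel chirps which overlap both in time and in frequency. For a Gaussian window the two spectrograms are almost equal, yet no gap in time or in frequency accounts for this. The estimate of \cite{AW} can only reflect the instability through a very large constant. Indeed, for signals of bandwidth $B\le L/4$ and the Gaussian of width $\sqrt L$, that constant is at least of order $\ee^{2\pi B^2/L}$, even when the signal is well connected. The extension to atolls is raised as an open problem in \cite[remark 3.14]{AW}.

This paper supplies the extension. To state a special case, let $L$ be odd and let $\phi$ be the periodised Gaussian of width $\sqrt L$. Cut the time-frequency plane into cells of side about $\sqrt L$, keep the cells on which $\sqrt L\,|\V_\phi[x]|$ reaches a level $\delta$, and let $\widetilde S_1,\dots,\widetilde S_K$ be the connected regions which they form. Then, for all $x,y\in\C^L$,
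\begin{equation}\label{eq:headline}
\inf_{\alpha_1,\dots,\alpha_K\in\R}\sum_{k=1}^K\lVert \V_\phi[x]-\ee^{\ii\alpha_k}\V_\phi[y]\rVert_{\ell^2(\widetilde S_k)}
\le \ee^{C\sqrt N}\,\frac{\sqrt{1+\rho}\,\lVert x\rVert_2}{\delta^2}\,\sqrt L\,\MM .
\end{equation}
Here $M_\phi=|\V_\phi|^2$, the constant $C$ is absolute, $\rho$ is the largest diameter of a region counted in cells, and $N-1$ is the logarithm of the ratio between the peak level and $\delta$. The factor $\sqrt L$ comes from the normalisation of $M_\phi$ and is present in \cite{AW} as well.

The closest earlier results are the following.
\begin{enumerate}
\item[i.] In finite dimensions, one can recover a band of the matrix $xx^*$ by linear inversion and then synchronise phases \cite{IPSV,PMVI,PS,FKM}. Lower bounds for locally supported measurements are given in \cite{IMP}. For the Gabor transform, the linear step divides by the ambiguity function of the window. Special windows with explicit lower bounds on this function are constructed in \cite{Li}.
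\item[ii.] For the continuous transform with Gaussian window, Lipschitz estimates on atolls \cite{ADGY} and in terms of Cheeger constants \cite{GR19} are known. They measure the data in first order Sobolev norms.
\item[iii.] The derivative can be removed on bounded domains \cite{APTW} and at special signals such as the Gaussian \cite{BDPTR}, with constants that depend on the signal and the domain. Grohs and Rathmair \cite{GR21} give explicit constants in terms of a graph of unit squares. Their estimate has H\"older exponent $1/2$ in the $L^2$-distance of the spectrograms, and it acquires an additive error when the spectrograms are sampled.
\item[iv.] Rathmair \cite{R} bounds the error by a Poincar\'e constant and the square root of the same distance. His windows have ambiguity functions which change by a bounded factor under bounded shifts. This excludes the Gaussian.
\item[v.] Abstract frameworks relating stability to connectivity are developed in \cite{CDDL,FG}.
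\end{enumerate}
In contrast to item i., our constants do not involve the minimum of the ambiguity function. In contrast to items ii.--iv., we use only the $L^2$ numbers $M_\phi[x](m,n)$ and obtain estimates which are linear in their Frobenius distance, with an explicit dependence on the signal. We do use all of these numbers, whereas the results on bounded domains use data on the domain alone.

Several ideas are borrowed. The splitting into magnitudes and phases follows \cite{AW}. Lemma \ref{lem:shift} is the finite version of \cite[lemma 2.10]{R}, and hypothesis \eqref{eq:hypI} is modelled on the condition in that paper. Gluing local estimates along a weighted graph comes from \cite{CDDL,GR21}, and \cite{GR21} also extends the spectrogram holomorphically off the diagonal. The description of the discrete Gaussian transform by theta functions can be found in \cite{ABHLS}. Effective resistance is a familiar measure of entrywise errors, see for instance \cite{CXY}. The main new step is proposition \ref{prop:local}, a local estimate which is Lipschitz and has a constant of the optimal order.

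\paragraph{Outline} Section \ref{sec:pre} recalls the theorem of \cite{AW} and states the formulae we need. Section \ref{sec:shift} contains our first main theorem and derives a stronger form of theorem \ref{thm:AW} from it. Section \ref{sec:gauss} contains the second main theorem, which implies \eqref{eq:headline}, and the examples showing its sharpness. The proofs are collected in section \ref{sec:proofs} and two appendices.

\section{Prerequisites}\label{sec:pre}

Let $L\ge2$. We regard vectors in $\C^L$ as $L$-periodic sequences and write $\mathbf e_j$ for the standard basis. The letter $C$ denotes positive absolute constants which may change from line to line. With the normalisation of \cite{AW}, the discrete Gabor transform, the measurements and the ambiguity function are
\[
\V_\phi[x](m,n)=\frac1{\sqrt L}\sum_{\ell=0}^{L-1}x(\ell)\overline{\phi(\ell-m)}\ee^{-2\pi\ii\frac{\ell n}L},\qquad M_\phi[x]=|\V_\phi[x]|^2,\qquad \A[x]=\V_x[x].
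\]
One has $\lVert\V_\phi[x]\rVert_{\mathrm F}=\lVert\phi\rVert_2\lVert x\rVert_2$ and $|\A[\phi](-\zeta)|=|\A[\phi](\zeta)|$. If $\mathcal F$ is the unitary discrete Fourier transform, the ambiguity function relation \cite[lemma 2.2]{AW} reads
\begin{equation}\label{eq:amb}
\mathcal F[M_\phi[x]](m,n)=\A[x](-n,m)\overline{\A[\phi](-n,m)}.
\end{equation}
Given $x,y\in\C^L$, we put $D=\A[x]-\A[y]$. Plancherel's theorem yields
\begin{equation}\label{eq:planch}
\MM=\lVert D\cdot\A[\phi]\rVert_{\mathrm F},\qquad \lVert D\rVert_{\mathrm F}=\lVert xx^*-yy^*\rVert_{\mathrm F},
\end{equation}
where the dot is the entrywise product. Throughout, $\Omega\subset\Z_L^2$ is a set containing $\supp D$. For arbitrary signals one takes $\Omega=\Z_L^2$. If $x$ and $y$ are \emph{$B$-bandlimited}, meaning that their Fourier transforms are supported in $\{-B,\dots,B\}$, one may take $\Omega=\Z_L\times\{-2B,\dots,2B\}$ \cite[proposition 3.3]{AW}.

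\begin{theorem}[Theorem 3.11 in \cite{AW}]\label{thm:AW}
Let $\Delta\in\mathbb N_0$, $\delta>0$, and let $x,y$ be $B$-bandlimited. Join two points of $S=\{|x|\ge\delta\}\cap\supp y$ if their cyclic distance is at most $\Delta+1$, and let $S_1,\dots,S_K$ be the connected components. If
\begin{equation}\label{eq:hypAW}
|\A[\phi](m,n)|\ge 1/c,\qquad 0\le m\le\Delta+1,\quad |n|\le 2B,
\end{equation}
then
\[
\inf_{\alpha_1,\dots,\alpha_K}\sum_{k=1}^K\lVert x-\ee^{\ii\alpha_k}y\rVert_{\ell^2(S_k)}\le\frac{c\sqrt K}\delta\left(1+2\sqrt{\frac{L+\Delta}{2+\Delta}}\,\frac{\lVert x\rVert_{\ell^2(S)}}\delta\right)\MM .
\]
\end{theorem}

Note that \eqref{eq:hypAW} forces $c\ge\sqrt L/\lVert\phi\rVert_2^2$.

We will distinguish the window $\phi$ that produces the measurements from a window $g$ that defines the atolls. The two may coincide. We write
\[
X=\sqrt L\,\V_g[x],\qquad Y=\sqrt L\,\V_g[y],\qquad H(z,z')=X(z)\overline{X(z')}-Y(z)\overline{Y(z')}.
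\]
Our estimates start from two formulae. The first is a shifted form of \eqref{eq:planch}.

\begin{lemma}\label{lem:shift}
For all $g,x,y\in\C^L$ and $h\in\Z_L^2$,
\[
\sum_{z\in\Z_L^2}|H(z+h,z)|^2=L^2\sum_{\zeta\in\Z_L^2}|D(\zeta)|^2\,|\A[g](\zeta-h)|^2 .
\]
\end{lemma}
\seeproof{appendix \ref{app:formulae}}

The second concerns Gaussians. For a width $w\in[1,L]$, let
\[
g_w(\ell)=\Big(\frac{\sqrt2}w\Big)^{1/2}\sum_{j\in\Z}\ee^{-\pi(\ell+jL)^2/w^2},\qquad
\gamma_w(m,n)=\exp\Big(-\frac\pi2\Big(\frac{m^2}{w^2}+\frac{n^2w^2}{L^2}\Big)\Big).
\]
When $\gamma_w$ is evaluated on $\Z_L^2$, we use representatives with $|m|,|n|\le L/2$. For $g=g_w$ we have
\begin{equation}\label{eq:ext}
X(m,n)=\Big(\frac{\sqrt2}w\Big)^{1/2}\sum_{\ell\in\Z}x(\ell)\,\ee^{-\pi(\ell-m)^2/w^2}\ee^{-2\pi\ii\frac{\ell n}L}.
\end{equation}
We use this formula to define $X$, and likewise $Y$, on all of $\R^2$, and we set $\lVert X\rVert_\infty=\sup_{\R^2}|X|$.

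\begin{lemma}\label{lem:series}
For $g=g_w$ and $(m,n)\in\R^2$,
\begin{equation}\label{eq:series}
|X(m,n)|^2=\frac1{\sqrt L}\sum_{\mu,\nu\in\Z}\A[x](\mu,\nu)\,\ee^{\pi\ii\frac{\mu\nu}L}\gamma_w(\mu,\nu)\,\ee^{2\pi\ii\frac{\nu m-\mu n}L}.
\end{equation}
For integers $m,n$ with $|m|,|n|\le L/2$,
\begin{gather}
\sqrt L\,\overline{\A[g_w](m,n)}=\ee^{\pi\ii\frac{mn}L}\sum_{j,k\in\Z}(-1)^{jn+km+jkL}\gamma_w(m+jL,n+kL),\label{eq:theta}\\
\sqrt L\,|\A[g_w](m,n)|\le\sum_{j,k\in\Z}\gamma_w(m+jL,n+kL)\le16\,\gamma_w(m,n).\label{eq:period}
\end{gather}
\end{lemma}
\seeproof{appendix \ref{app:formulae}}

Formulae of the type \eqref{eq:theta} are well known for discrete coherent states, see \cite{RMG}. We need the following consequence.

\begin{proposition}\label{prop:gauss}
If $\sqrt2\le w\le L/\sqrt2$, then
\[
\gamma_w\le2\sqrt L\,|\A[g_w]|+\eta\quad\text{on }\Z_L^2,\qquad\text{with }\eta=3\,\ee^{-\frac\pi8\min(w,L/w)^2}.
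\]
If $L$ is odd and $w=\sqrt L$, the inequality holds with $\eta=0$.
\end{proposition}
\seeproof{appendix \ref{app:formulae}}

Finally, we fix a measure of connectivity.

\begin{definition}
Let $S$ be a finite connected graph with positive edge weights $\sigma_{ab}$. For $\psi:S\to\C$, let $\mathcal E(\psi)=\sum_{\{a,b\}}\sigma_{ab}|\psi(a)-\psi(b)|^2$, the sum running over the edges. The \emph{resistance} of $S$ is the least $R\ge0$ such that
\[
|\psi(a)-\psi(b)|^2\le R\,\mathcal E(\psi)\qquad\text{for all }\psi\text{ and all }a,b\in S.
\]
\end{definition}

This is the largest effective resistance between two vertices. Suppose that all weights are at least $\delta^4$. The Cauchy--Schwarz inequality along a shortest path gives
\begin{equation}\label{eq:Rdiam}
R\le\delta^{-4}\diam S .
\end{equation}
Two-dimensional graphs do much better. If $S$ has the nearest neighbour graph of $\Z_p^2$ as a spanning subgraph, then
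\begin{equation}\label{eq:Rlog}
R\le C\delta^{-4}\sum_{k\in\Z_p^2\setminus\{0\}}|k|^{-2}\le C\delta^{-4}\log(2p).
\end{equation}
To see this, expand $\psi$ in characters, note that the Laplacian eigenvalue at frequency $k$ is at least $|k|^2/(Cp^2)$, and apply the Cauchy--Schwarz inequality.

\section{Stability estimates based on the shifted relation}\label{sec:shift}

\subsection{Time-frequency atolls}

We first allow phase to travel along an arbitrary set of time-frequency steps.

\begin{definition}
Let $\delta>0$ and let $J\subset\Z_L^2$ satisfy $0\in J=-J$. The \emph{point graph} of $x$ has the vertex set $\{z\in\Z_L^2:|X(z)|\ge\delta\}$. Distinct vertices $z,z'$ are joined if $z-z'\in J$, and the edge has weight $|X(z)X(z')|^2$.
\end{definition}

\begin{theorem}[First main theorem]\label{thm:I}
Let $x,y,g,\phi\in\C^L$ and $c>0$ be such that
\begin{equation}\label{eq:hypI}
L\sum_{h\in J}|\A[g](\zeta-h)|^2\le c^2\,|\A[\phi](\zeta)|^2,\qquad\zeta\in\Omega .
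\end{equation}
Let $S_1,\dots,S_K$ be disjoint sets of vertices which induce connected subgraphs of the point graph, with resistances $R_1,\dots,R_K$, and put
\[
d_k=\min_{\alpha\in\R}\max_{z\in S_k}\frac{|X(z)-\ee^{\ii\alpha}Y(z)|}{|X(z)|}.
\]
Then
\[
\sum_{k=1}^K\frac{d_k^2}{\delta^{-4}+2R_k}\le L\,c^2\,\MM^2 .
\]
\end{theorem}
\seeproof{section \ref{sec:proofs}}

For $g=\phi$, condition \eqref{eq:hypI} only compares values of $|\A[\phi]|$ with one another. It can therefore hold with a moderate constant when $\A[\phi]$ is extremely small in most of the plane.

\begin{example}\label{ex:nn}
Let $L$ be odd, $g=\phi=g_{\sqrt L}$ and $J=\{(0,0),(\pm1,0),(0,\pm1)\}$. One step changes $\gamma_{\sqrt L}$ on $\Z_L^2$ by a factor of at most $\ee^{\pi/2}$. Proposition \ref{prop:gauss} and \eqref{eq:period} give $|\A[\phi](\zeta-h)|\le32\,\ee^{\pi/2}|\A[\phi](\zeta)|$ for all $\zeta$ and all $h\in J$. Hence theorem \ref{thm:I} applies to all signals with $c=C\sqrt L$. By \eqref{eq:period}, the constant in \eqref{eq:hypAW} is at least $\frac1{16}\sqrt L\,\ee^{2\pi B^2/L}$ for the same window when $4B\le L$.
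\end{example}

\subsection{Temporal islands revisited}

The choice $g=\mathbf e_0$ turns \eqref{eq:hypI} into \eqref{eq:hypAW}.

\begin{corollary}[Temporal islands]\label{cor:time}
Let $x,y$ be $B$-bandlimited and assume \eqref{eq:hypAW}. Join distinct $\ell,\ell'\in\{|x|\ge\delta\}$ at cyclic distance at most $\Delta+1$ by an edge of weight $|x(\ell)x(\ell')|^2$. Let $S_1,\dots,S_K$ be disjoint connected sets of vertices, with resistances $R_k$ and union $S$. Then
\begin{equation}\label{eq:time1}
\sum_{k=1}^K\frac1{\delta^{-4}+2R_k}\,\min_{\alpha\in\R}\max_{\ell\in S_k}\frac{|x(\ell)-\ee^{\ii\alpha}y(\ell)|^2}{|x(\ell)|^2}\le c^2\MM^2 .
\end{equation}
In particular, with $\rho=\max_k\diam S_k$,
\begin{equation}\label{eq:time2}
\inf_{\alpha_1,\dots,\alpha_K}\sum_{k=1}^K\lVert x-\ee^{\ii\alpha_k}y\rVert_{\ell^2(S_k)}\le\frac{c\sqrt{1+2\rho}\,\lVert x\rVert_{\ell^2(S)}}{\delta^2}\MM,
\end{equation}
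and $1+2\rho\le4(L+\Delta)/(2+\Delta)$.
\end{corollary}
\seeproof{section \ref{sec:proofs}}

\begin{remark}
Inequality \eqref{eq:time2} implies theorem \ref{thm:AW}. The factor $\sqrt K$ has disappeared, the length of the signal has been replaced by the diameter of the islands, and the islands need not depend on $y$. Taking $g$ constant and steps in the frequency direction gives the corresponding statement for frequency gaps.
\end{remark}

\section{Stability estimates based on a Gaussian lower bound}\label{sec:gauss}

\subsection{Atolls made of cells}

Example \ref{ex:nn} moves by one sample at a time, although the transform varies on the scale of $\sqrt L$ samples. This costs a power of $L$. We now work on the natural scale.

\begin{definition}
Let $w\in[1,L]$, $g=g_w$, $p=\lfloor L/w\rfloor$ and $q=\lfloor w\rfloor$. The \emph{cells} are the sets
\[
Q_{i,j}=\big\{(m,n)\in\{0,\dots,L-1\}^2:\lfloor mp/L\rfloor=i,\ \lfloor nq/L\rfloor=j\big\},\qquad0\le i<p,\quad0\le j<q .
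\]
A cell $Q$ has \emph{height} $a(Q)=\max_Q|X|$, and it is \emph{essential} if $a(Q)\ge\delta$. The \emph{cell graph} of $x$ with separation parameter $\Delta\in\mathbb N_0$ has the essential cells as vertices. Distinct vertices $Q=Q_{i,j}$ and $Q'=Q_{i',j'}$ are joined if the cyclic distances of $i,i'$ in $\Z_p$ and of $j,j'$ in $\Z_q$ are both at most $\Delta+1$. The edge has weight $a(Q)^2a(Q')^2$. We call the connected components \emph{atolls}.
\end{definition}

One large value makes a cell essential, so atolls may contain zeros of the transform.

\begin{theorem}[Second main theorem]\label{thm:II}
There is an absolute constant $C$ with the following property. Let $x,y,\phi\in\C^L$, $w\in[1,L]$, $c>0$ and $\eta\ge0$ be such that
\begin{equation}\label{eq:hypII}
\gamma_w(\zeta)\le c\,|\A[\phi](\zeta)|+\eta,\qquad\zeta\in\Omega .
\end{equation}
Let $\Delta\in\mathbb N_0$ and $0<\delta\le\lVert X\rVert_\infty$, and set
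\[
N=1+\log\frac{\lVert X\rVert_\infty}\delta,\qquad\Gamma=\exp\Big(C(\Delta+1)\big(\Delta+1+\sqrt N\big)\Big).
\]
Let $S_1,\dots,S_K$ be disjoint sets of cells which induce connected subgraphs of the cell graph, for instance the atolls. Denote their resistances by $R_k$ and put
\[
d_k=\min_{\alpha\in\R}\ \max_{Q\in S_k}\ \max_{z\in Q}\frac{|X(z)-\ee^{\ii\alpha}Y(z)|}{a(Q)} .
\]
Then
\begin{equation}\label{eq:II}
\left(\sum_{k=1}^K\frac{d_k^2}{\delta^{-4}+R_k}\right)^{1/2}\le\Gamma\,\Big(c\,\MM+\eta\,\lVert xx^*-yy^*\rVert_{\mathrm F}\Big).
\end{equation}
Moreover, if $\widetilde S_k$ is the union of the cells in $S_k$ and $R=\max_kR_k$, then
\begin{multline}\label{eq:IIl2}
\inf_{\alpha_1,\dots,\alpha_K}\sum_{k=1}^K\lVert\V_{g_w}[x]-\ee^{\ii\alpha_k}\V_{g_w}[y]\rVert_{\ell^2(\widetilde S_k)}\\
\le\Gamma\sqrt{\delta^{-4}+R}\;\lVert x\rVert_2\Big(c\,\MM+\eta\,\lVert xx^*-yy^*\rVert_{\mathrm F}\Big).
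\end{multline}
\end{theorem}
\seeproof{section \ref{sec:proofs}}

\begin{remark}
The factor $\Gamma$ does not involve $L$, $w$, $K$ or $y$. For fixed $\Delta$, it grows more slowly than any power of $\lVert X\rVert_\infty/\delta$. By proposition \ref{prop:gauss}, the window $\phi=g_w$ satisfies \eqref{eq:hypII} on all of $\Z_L^2$ with $c=2\sqrt L$ and $\eta$ as stated there. In particular, \eqref{eq:headline} follows from \eqref{eq:IIl2} and \eqref{eq:Rdiam}. For a nearby window $\phi$, such as a truncated Gaussian, it suffices to add $2\lVert\phi-g_w\rVert_2(\lVert\phi\rVert_2+\lVert g_w\rVert_2)$ to $\eta$.

Neither of the conditions \eqref{eq:hypAW} and \eqref{eq:hypII} with $\eta=0$ implies the other, since the latter allows Gaussian decay but concerns all $m$. If $\A[\phi]$ has zeros in $\Omega$ at which $\gamma_w$ is not small, as can happen for the rectangular window, then $\eta$ is not small either.
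\end{remark}

When there is a single atoll filling the plane, a small remainder can be absorbed.

\begin{corollary}[Recovery up to a global phase]\label{cor:global}
Assume \eqref{eq:hypII}, let $\Delta=0$ and suppose that every cell is essential. Let $R$ be the resistance of the cell graph and $A=\ee^{C\sqrt N}\sqrt{\delta^{-4}+R}$, for a suitable absolute constant $C$. If $6A\eta\lVert x\rVert_2^2\le1$, then
\[
\inf_{\alpha\in\R}\lVert x-\ee^{\ii\alpha}y\rVert_2\le2Ac\,\lVert x\rVert_2\,\MM .
\]
\end{corollary}
\seeproof{section \ref{sec:proofs}}

For $w=\sqrt L$, inequality \eqref{eq:Rlog} gives $A\le\ee^{C\sqrt N}\delta^{-2}\sqrt{\log L}$. Propagating phase in two directions thus costs $\sqrt{\log L}$, where propagating it along the time axis in theorem \ref{thm:AW} costs $\sqrt L$.

\subsection{Sharpness}

In all four examples, $w=\sqrt L$, $\phi=g_w$ and $c=2\sqrt L$. By \eqref{eq:planch} and \eqref{eq:period},
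\begin{equation}\label{eq:upper}
c\,\MM\le32\,\lVert\gamma_w\cdot D\rVert_{\mathrm F}.
\end{equation}
We write $b(m)=\sum_{k\in\Z}\ee^{-\pi(m+kL)^2/L}$, so that $\ee^{-\pi m^2/L}\le b(m)\le2$. In the first two examples $L=p^2$ with $p$ odd. Then $\eta=0$ and the cells are blocks of size $p\times p$.

\begin{example}[The order of $\log\Gamma$ is optimal]
Let $t\in\mathbb N$, $\Delta\in\mathbb N_0$, $j=2t+\Delta+1$, $p=2j+1$ and $\delta=\ee^{-\pi t^2}$. Take $x,y=(p/\sqrt2)^{1/2}(\mathbf e_0\pm\mathbf e_{jp})$. At integer points,
\[
X,Y=b(m)\pm b(m-jp)\,\ee^{-2\pi\ii jn/p}.
\]
Also $1\le\lVert X\rVert_\infty\le4$, so $N$ is comparable to $t^2$. The mean of $|X(m,\cdot)|^2$ over $p$ consecutive frequencies is $b(m)^2+b(m-jp)^2$. Hence all cells with first index in $\{0,\dots,t\}\cup\{j-t,\dots,j\}$ are essential. They belong to one atoll $S_1$, and $R_1\le p^2\delta^{-4}$ by \eqref{eq:Rdiam}. Since $X(0,0)=X(jp,0)\ge1$ and $Y(0,0)=-Y(jp,0)$, we have $d_1\ge1/4$.

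On the other hand, $|D|=\sqrt2$ for $m=\pm jp$, and $D=0$ elsewhere. The right-hand side of \eqref{eq:upper} is therefore at most $C\sqrt p\,\ee^{-\pi j^2/2}$. Any factor $\Gamma$ for which \eqref{eq:II} holds must satisfy
\[
\Gamma\ge\frac{\delta^2\ee^{\pi j^2/2}}{Cp^{3/2}}=\frac1{Cp^{3/2}}\exp\Big(2\pi t(\Delta+1)+\frac\pi2(\Delta+1)^2\Big).
\]
As $p=4t+2\Delta+3$, both terms in the exponent of $\Gamma$ are needed. So is the power $\delta^{-2}$.
\end{example}

\begin{example}[The factor $\sqrt R$ is optimal]
Take the constant signal $x=(\sqrt2\,p)^{-1/2}$, the signal $y(\ell)=\ee^{2\pi\ii\ell/L}x(\ell)$, $\delta=1$ and $\Delta=0$. By Poisson summation, $X(m,n)=\ee^{-2\pi\ii mn/L}b(n)$ and $Y(m,n)=X(m,n-1)$ at integer points. Also $\lVert X\rVert_\infty\le2$, so $\Gamma\le C$. Heights depend only on the second index of a cell. The atoll $S_1$ containing $Q_{0,0}$ thus contains the line $n=0$, and $R_1\le p$.

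The mean of $X(\cdot,0)-\ee^{\ii\alpha}Y(\cdot,0)$ is $b(0)\ge1$ for each $\alpha$, whence $d_1\ge1/2$. Finally, $|D(m,0)|=|1-\ee^{2\pi\ii m/L}|/\sqrt2$ and $D$ vanishes for $n\ne0$. So \eqref{eq:upper} is at most $C/\sqrt p$. Both sides of \eqref{eq:II} are therefore of order $p^{-1/2}$, for arbitrarily large $p$.
\end{example}

\begin{example}[A remainder is needed in even dimensions]
Let $L\ge4$ be even, $x=\mathbf e_0+\ii\,\mathbf e_{L/2}$ and $y=\overline x$. At integer points, $X(m,n)=g_w(m)+\ii(-1)^ng_w(m-L/2)$ and $Y=\overline X$. Thus $M_\phi[x]=M_\phi[y]$. As $g_w>0$, the quotient $Y/X$ takes different values at $(m,n)$ and $(m,n+1)$. Every cell contains such a pair, so $d_k>0$ for every $k$. No estimate of the form \eqref{eq:II} can hold with $\eta=0$.
\end{example}

\begin{example}[White noise]
Let $x$ have independent standard complex Gaussian entries. Let $\kappa(x)$ be the least constant such that $\inf_\alpha\lVert x-\ee^{\ii\alpha}y\rVert_2\le\kappa(x)\MM$ for all $y\in\C^L$. We claim that, for each $\theta>0$,
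\[
\mathbb P\big(L^{1-\theta}\le\kappa(x)\le L^{1+\theta}\big)\to1\qquad\text{as }L\to\infty,
\]
with no restriction on the parity of $L$. Here the constant in \eqref{eq:hypAW} is at least of order $\ee^{\pi L/8}$.

For the upper bound, fix $k\in\mathbb N$ and let $s=\lfloor\sqrt L/(2k)\rfloor$. For large $L$, each cell $Q$ contains points $(m,n+is)$, $0\le i<k$. Up to conjugation by a diagonal unitary matrix, the covariance matrix of $X$ at these points has the entries $\sqrt L\,\A[g_w](0,(i-i')s)$. By \eqref{eq:theta}, it converges to the positive definite matrix $(\ee^{-\pi(i-i')^2/(8k^2)})_{i,i'}$. The joint density is thus bounded, and $\mathbb P(a(Q)<\delta)\le C_k\delta^{2k}$ with $C_k$ depending only on $k$. There are at most $L$ cells. With probability tending to one, all of them are essential for $\delta=L^{-1/k}$, and $\lVert x\rVert_2^2\le2L$. Then $N\le C\log L$ by \eqref{eq:heights} below, and $A\le L^{2/k+o(1)}$. Since $\eta\le3\ee^{-\pi L/8}$, corollary \ref{cor:global} applies and gives $\kappa(x)\le L^{1+2/k+o(1)}$.

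For the lower bound, let $y(\ell)=\ee^{2\pi\ii\ell/L}x(\ell)$, so that $D(m,n)=(1-\ee^{2\pi\ii m/L})\A[x](m,n)$. As $\mathbb E|\A[x](m,n)|^2=1$ for $m\ne0$, inequality \eqref{eq:upper} gives $\mathbb E\MM^2\le C/L$. By Chebyshev's inequality, $\inf_\alpha\lVert x-\ee^{\ii\alpha}y\rVert_2^2=2\lVert x\rVert_2^2-2|\langle x,y\rangle|\ge L$ with probability tending to one. Markov's inequality finishes the proof of the claim.
\end{example}

\section{Proofs of the main results}\label{sec:proofs}

We write $\sgn u=u/|u|$ for $u\ne0$ and $\sgn0=1$.

\begin{proof}[Proof of theorem \ref{thm:I}]
Fix $k$ and set $u=Y/X$ and $v=\sgn u$ on $S_k$. Define
\[
E_{k,0}^2=\sum_{z\in S_k}|H(z,z)|^2,\qquad E_{k,1}^2=\sum_{\substack{z,z'\in S_k\\ z-z'\in J\setminus\{0\}}}|H(z,z')|^2 .
\]
For $z\in S_k$, we have
\[
|u(z)-v(z)|=\big||u(z)|-1\big|\le\big||u(z)|^2-1\big|\le\delta^{-2}E_{k,0}.
\]
By \eqref{eq:sgn}, $|X(z)X(z')|\,|v(z)-v(z')|\le2|H(z,z')|$. Each edge appears twice in $E_{k,1}^2$, so $\mathcal E(v)\le2E_{k,1}^2$. Choose $z_0\in S_k$. For all $z\in S_k$,
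\[
|u(z)-v(z_0)|\le\delta^{-2}E_{k,0}+\sqrt{2R_k}\,E_{k,1}\le\sqrt{\delta^{-4}+2R_k}\,\big(E_{k,0}^2+E_{k,1}^2\big)^{1/2}.
\]
Taking $\ee^{-\ii\alpha}=v(z_0)$, we see that the right-hand side bounds $d_k$. The sets $S_k$ are disjoint, so lemma \ref{lem:shift} and \eqref{eq:hypI} give
\[
\sum_{k=1}^K\big(E_{k,0}^2+E_{k,1}^2\big)\le\sum_{h\in J}\sum_{z\in\Z_L^2}|H(z+h,z)|^2\le Lc^2\sum_{\zeta\in\Omega}|D(\zeta)|^2|\A[\phi](\zeta)|^2 .
\]
The claim follows from \eqref{eq:planch}.
\end{proof}

\begin{proof}[Proof of corollary \ref{cor:time}]
Take $g=\mathbf e_0$ and let $J$ be the image of $\{-\Delta-1,\dots,\Delta+1\}\times\{0\}$ in $\Z_L^2$. Then $X(m,n)=x(m)\ee^{-2\pi\ii mn/L}$, and $L|\A[g]|^2$ is the indicator function of $\{m=0\}$. The left-hand side of \eqref{eq:hypI} is therefore the indicator function of $\{|m|\le\Delta+1\}$. By the symmetry of $|\A[\phi]|$, condition \eqref{eq:hypI} on $\Omega=\Z_L\times\{-2B,\dots,2B\}$ follows from \eqref{eq:hypAW}.

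Apply theorem \ref{thm:I} to the $KL$ sets $S_k\times\{n\}$. Each term of \eqref{eq:time1} occurs $L$ times, which proves \eqref{eq:time1}. If $d_k$ is the relative error on $S_k$, the left-hand side of \eqref{eq:time2} is at most
\[
\sum_kd_k\lVert x\rVert_{\ell^2(S_k)}\le\lVert x\rVert_{\ell^2(S)}\Big(\sum_kd_k^2\Big)^{1/2}.
\]
So \eqref{eq:time2} follows from \eqref{eq:time1} and \eqref{eq:Rdiam}.

The bound on $\rho$ is clear if $\rho\le1$. Otherwise, consider a shortest path of length $\rho$ in some $S_k$. Its $\lfloor\rho/2\rfloor+1$ vertices of even index have mutual cyclic distances at least $\Delta+2$. Hence $(\rho+1)/2\le L/(\Delta+2)$, which suffices.
\end{proof}

The proof of theorem \ref{thm:II} rests on a local estimate. We first prove it with the poor constant $\ee^{C(N+r^2)}$ on all discs, and then use this growth bound to improve the constant.

\begin{proposition}\label{prop:local}
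Let $N,r\ge1$ and let $f_1,f_2$ be entire functions with $|f_1(z)|\le\ee^{\pi|z|^2/2}$ on $\C$ and $|f_1(0)|\ge\ee^{-N}$. Put
\[
\Phi(z,z')=f_1(z)\overline{f_1(z')}-f_2(z)\overline{f_2(z')},\qquad\epsilon^2=\int_\C|\Phi(z,z)|^2\,\ee^{-(2\pi+1)|z|^2}\dd^2z .
\]
Then $|\Phi(z,z')|\le\ee^{Cr(r+\sqrt N)}\epsilon$ for $|z|,|z'|\le r$.
\end{proposition}

\begin{proof}
We may assume that $\epsilon<\infty$.

\emph{Step 1.} Let $s\ge1$ and $T=N+s^2$. We show that
\begin{equation}\label{eq:crude}
|\Phi(z,z')|\le\ee^{CT}\epsilon,\qquad|z|,|z'|\le s .
\end{equation}
We use the following case of the minimum modulus theorem \cite[chapter I, theorem 11]{Levin}: if $f$ is holomorphic on $|z|\le2\ee\varrho$ and $f(0)=1$, then
\[
\log|f(z)|\ge-C\log\max_{|\zeta|=2\ee\varrho}|f(\zeta)|
\]
for all $|z|\le\varrho$ outside a family of discs whose radii sum to at most $\varrho/8$. Apply it to $f_1/f_1(0)$ with $\varrho=2s$. The set of $t$ for which the circle $|z|=t$ meets an exceptional disc has measure at most $s/2$. So there is a $t\in(s,2s)$ such that $|f_1|\ge\ee^{-CT}$ on $|z|=t$.

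Cauchy's estimate gives $|f_1'|\le\ee^{CT}$ on $|z|\le3s$. Hence there is a $\sigma\in[\ee^{-CT},1]$ such that $|f_1|\ge\ee^{-CT}$ on every disc of radius $\sigma$ centred on the circle. On such a disc, $u=f_2/f_1$ is holomorphic, and the $L^2$-norm of $|u|^2-1$ is at most $\ee^{CT}\epsilon$. Rescaling the disc and applying proposition \ref{prop:disc}, we obtain
\[
|u'(z)|+\big||u(z)|-1\big|\le\ee^{CT}\epsilon,\qquad|z|=t .
\]
Let $\tau=\sgn u(t)$. Integration along the circle shows that $|u-\tau|\le\ee^{CT}\epsilon$ on it. Multiplying by $f_1$ and using the maximum principle, we find
\begin{equation}\label{eq:close}
|f_2(z)-\tau f_1(z)|\le\ee^{CT}\epsilon,\qquad|z|\le s .
\end{equation}
In addition, the sub-mean value inequality on discs of radius one gives $|f_2(z)|^2\le\ee^{CT}(1+\epsilon)$ for $|z|\le s$. If $\epsilon\ge1$, this already implies \eqref{eq:crude}. If $\epsilon<1$, we combine it with \eqref{eq:close} and
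\[
|\Phi(z,z')|\le|f_2(z)-\tau f_1(z)|\,|f_2(z')|+|f_1(z)|\,|f_2(z')-\tau f_1(z')| .
\]

\emph{Step 2.} Parametrise the pairs $(z,z')$ by $Z=(Z_1,Z_2)\in\C^2$ through $z=Z_1+\ii Z_2$ and $\overline{z'}=Z_1-\ii Z_2$. Then $\Phi$ is an entire function of $Z$, we have $|z|^2+|z'|^2=2|Z|^2$, and the diagonal $z=z'$ corresponds to $Z\in\R^2$. By \eqref{eq:crude}, there is an absolute constant $C_1$ such that $|\Phi|\le\ee^{C_1(N+|Z|^2)}\epsilon$ on $\C^2$.

Let $C_2=C_1+\pi+1$ and $\Psi(Z)=\ee^{-C_2(Z_1^2+Z_2^2)}\Phi$. For $\xi,\xi'\in\R^2$, we have
\[
|\Psi(\xi+\ii\xi')|\le\epsilon\,\ee^{C_1N-|\xi|^2+2C_2|\xi'|^2},\qquad\int_{\R^2}|\Psi(\xi)|\dd\xi\le\sqrt\pi\,\epsilon .
\]
The second bound follows from the definition of $\epsilon$ and the Cauchy--Schwarz inequality. Consider $\widehat\Psi(\omega)=\int_{\R^2}\Psi(\xi)\ee^{-\ii\xi\cdot\omega}\dd\xi$. The first bound allows us to move the domain of integration to $\R^2-\ii\omega/(4C_2)$. Together with the second bound, this yields
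\[
|\widehat\Psi(\omega)|\le\pi\epsilon\,\min\Big(1,\ \ee^{C_1N-|\omega|^2/(8C_2)}\Big).
\]
For $|\omega|^2\ge16C_1C_2N$, the minimum is at most $\ee^{-|\omega|^2/(16C_2)}$. The Fourier inversion formula for $\Psi$ holds on all of $\C^2$, because both of its sides are entire. Splitting the integral at $|\omega|^2=16C_1C_2N$, we get for $|Z|\le r$ that
\[
|\Psi(Z)|\le\int_{\R^2}|\widehat\Psi(\omega)|\,\ee^{r|\omega|}\dd\omega\le C\epsilon\Big(N\ee^{Cr\sqrt N}+\ee^{Cr^2}\Big).
\]
If $|z|,|z'|\le r$, then $|Z|\le r$ and $|\Phi|\le\ee^{C_2r^2}|\Psi|$. Since $N\le\ee^{\sqrt N}$, the proposition follows.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:II}]
\emph{Step 1: passage to a torus.} We identify $(m,n)\in\R^2$ with $z=m/w-\ii nw/L\in\C$. By \eqref{eq:series}, the functions $|X|^2$ and $P=|X|^2-|Y|^2$ are periodic with respect to $\mathcal L=(L/w)\Z+\ii w\Z$. The torus $\mathbb T=\C/\mathcal L$ has area $L$. From \eqref{eq:series} and Parseval's identity,
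\[
\int_{\mathbb T}|X|^2\dd^2z=\lVert x\rVert_2^2,\qquad\int_{\mathbb T}P^2\dd^2z=\sum_{\mu,\nu\in\Z}|D(\mu,\nu)|^2\gamma_w(\mu,\nu)^2 .
\]
As $D$ is $L$-periodic, \eqref{eq:period}, \eqref{eq:hypII} and \eqref{eq:planch} give
\begin{equation}\label{eq:P}
\lVert P\rVert_{L^2(\mathbb T)}\le16\,\lVert\gamma_w\cdot D\rVert_{\mathrm F}\le16\Big(c\,\MM+\eta\lVert xx^*-yy^*\rVert_{\mathrm F}\Big).
\end{equation}
The cells consist of the sample points in congruent rectangles which tile $\mathbb T$. The side lengths of these rectangles are $L/(pw)$ and $w/q$, and both lie in $[1,2)$. In each cell, choose a point $z_Q$ with $|X(z_Q)|=a(Q)$. The $\mathcal L$-translates of the points $z_Q$ lie one in each rectangle of the induced tiling of $\C$. Therefore, every $\mathcal L$-periodic function $F\ge0$ satisfies
\begin{equation}\label{eq:overlap}
\sum_Q\int_\C F(z)\,\ee^{-|z-z_Q|^2}\dd^2z\le C\int_{\mathbb T}F\dd^2z .
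\end{equation}
In particular, the numbers $\epsilon_Q^2=\int_\C P(z)^2\ee^{-|z-z_Q|^2}\dd^2z$ satisfy $\sum_Q\epsilon_Q^2\le C\lVert P\rVert_{L^2(\mathbb T)}^2$.

\emph{Step 2: the estimate near one cell.} By \eqref{eq:ext}, $X(z)=\ee^{-\pi(\operatorname{Re}z)^2}\Theta_x(z)$ with the entire function
\[
\Theta_x(z)=\Big(\frac{\sqrt2}w\Big)^{1/2}\sum_{\ell\in\Z}x(\ell)\,\ee^{-\pi\ell^2/w^2+2\pi\ell z/w}.
\]
Fix $z_0\in\C$. The polynomial $\pi(\operatorname{Re}(z_0+z))^2-\pi|z|^2/2$ is harmonic in $z$, so it is the real part of a holomorphic polynomial $\beta$. Let $f_1=\ee^{-\beta}\Theta_x(z_0+\cdot)$ and $f_2=\ee^{-\beta}\Theta_y(z_0+\cdot)$. Then
\[
X(z_0+z)=\ee^{\ii\operatorname{Im}\beta(z)-\pi|z|^2/2}f_1(z),\qquad Y(z_0+z)=\ee^{\ii\operatorname{Im}\beta(z)-\pi|z|^2/2}f_2(z).
\]
The sub-mean value inequality for $|f_1|^2$ gives $|X(z_0)|^2\le C\int_{|z-z_0|<1}|X|^2\dd^2z$. Both periods of $\mathcal L$ are at least one. Using \eqref{eq:overlap} as well, we conclude that
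\begin{equation}\label{eq:heights}
\lVert X\rVert_\infty\le C\lVert x\rVert_2,\qquad\sum_Qa(Q)^2\le C\lVert x\rVert_2^2 .
\end{equation}
Now let $Q$ be essential, $z_0=z_Q$ and $r=6(\Delta+1)$. Proposition \ref{prop:local} applies to $f_1/\lVert X\rVert_\infty$ and $f_2/\lVert X\rVert_\infty$, for which $\epsilon=\epsilon_Q/\lVert X\rVert_\infty^2$. With $\Gamma_0=\ee^{Cr(r+\sqrt N)}$, it shows that
\begin{equation}\label{eq:H}
|H(z,z')|\le\Gamma_0\epsilon_Q,\qquad|z-z_Q|\le r,\quad|z'-z_Q|\le r .
\end{equation}
By identity \eqref{eq:wronski}, it follows that
\begin{equation}\label{eq:W}
|X(z_Q)Y(z)-X(z)Y(z_Q)|\le\sqrt2\,\Gamma_0\epsilon_Q,\qquad|z-z_Q|\le r .
\end{equation}

\emph{Step 3: propagation.} For essential $Q$, put $u_Q=Y(z_Q)/X(z_Q)$. From \eqref{eq:H} with $z=z'=z_Q$ and from \eqref{eq:W}, we obtain
\begin{equation}\label{eq:incell}
\big||u_Q|-1\big|\le\frac{\Gamma_0\epsilon_Q}{\delta^2},\qquad\max_{z\in Q}\frac{|Y(z)-u_QX(z)|}{a(Q)}\le\frac{\sqrt2\,\Gamma_0\epsilon_Q}{\delta^2}.
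\end{equation}
Let $Q'$ be a neighbour of $Q$ in the cell graph. Some $\mathcal L$-translate of $z_{Q'}$ lies within distance $2\sqrt2(\Delta+2)\le r$ of $z_Q$, and $X,Y$ are $\mathcal L$-periodic on the sample points. So \eqref{eq:W} gives
\[
a(Q)a(Q')\,|u_Q-u_{Q'}|\le\sqrt2\,\Gamma_0\epsilon_Q .
\]
Set $E_k^2=\sum_{Q\in S_k}\epsilon_Q^2$. A cell has fewer than $(2\Delta+3)^2$ neighbours, so the energy of $Q\mapsto u_Q$ on $S_k$ is at most $2(2\Delta+3)^2\Gamma_0^2E_k^2$. Choose $Q_0\in S_k$ and let $\tau=\sgn u_{Q_0}$. For $z\in Q\in S_k$, the definition of $R_k$ and \eqref{eq:incell} yield
\[
\frac{|Y(z)-\tau X(z)|}{a(Q)}\le\frac{|Y(z)-u_QX(z)|}{a(Q)}+|u_Q-u_{Q_0}|+|u_{Q_0}-\tau|\le C(\Delta+1)\Gamma_0\sqrt{\delta^{-4}+R_k}\,E_k .
\]
The right-hand side thus bounds $d_k$. Since $\sum_kE_k^2\le C\lVert P\rVert_{L^2(\mathbb T)}^2$, inequality \eqref{eq:II} follows from \eqref{eq:P}.

Finally, $pq\ge L/4$, so a cell has at most $(2L/p)(2L/q)\le16L$ points. The left-hand side of \eqref{eq:IIl2} is therefore at most
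\[
4\sum_{k=1}^Kd_k\Big(\sum_{Q\in S_k}a(Q)^2\Big)^{1/2}\le C\lVert x\rVert_2\Big(\sum_{k=1}^Kd_k^2\Big)^{1/2},
\]
by \eqref{eq:heights}. This proves \eqref{eq:IIl2}, after enlarging the constant in $\Gamma$.
\end{proof}

\begin{proof}[Proof of corollary \ref{cor:global}]
Write $d=\inf_\alpha\lVert x-\ee^{\ii\alpha}y\rVert_2$ and $\varepsilon=\MM$. By Poisson summation, $\lVert g_w\rVert_2^2\ge\frac{\sqrt2}w\sum_{\ell\in\Z}\ee^{-2\pi\ell^2/w^2}\ge1$. Also $\lVert xx^*-yy^*\rVert_{\mathrm F}\le d\,(\lVert x\rVert_2+\lVert y\rVert_2)$. Hence \eqref{eq:IIl2} gives
\[
d\le A\lVert x\rVert_2\Big(c\varepsilon+\eta\,d\,(\lVert x\rVert_2+\lVert y\rVert_2)\Big).
\]
If $\lVert y\rVert_2\le2\lVert x\rVert_2$, the term containing $\eta$ is at most $d/2$, and we are done.

Suppose that $\lVert y\rVert_2>2\lVert x\rVert_2$. There are at least $L/4$ cells, so \eqref{eq:heights} gives $L\delta^2\le C\lVert x\rVert_2^2$. If the constant in $A$ is large enough, then $A\lVert x\rVert_2^2\ge L$, and hence $\eta\le1/2$. As $D(0,0)\neq0$, condition \eqref{eq:hypII} applies at the origin and gives $c|\A[\phi](0,0)|\ge1/2$. By \eqref{eq:planch},
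\[
d\,\lVert x\rVert_2\le\lVert y\rVert_2^2-\lVert x\rVert_2^2=\sqrt L\,|D(0,0)|\le2\sqrt L\,c\varepsilon\le2A\lVert x\rVert_2^2\,c\varepsilon .\qedhere
\]
\end{proof}

\appendix
\section{Auxiliary pointwise estimates}

\begin{proposition}
For all $u,u'\in\C$,
\begin{equation}\label{eq:sgn}
|\sgn u-\sgn u'|\le2\,|1-u\overline{u'}| .
\end{equation}
Moreover, for all $z,z'$,
\begin{equation}\label{eq:wronski}
|X(z)Y(z')-X(z')Y(z)|^2=|H(z,z')|^2-H(z,z)H(z',z').
\end{equation}
\end{proposition}
\begin{proof}
Let $\tau=\sgn u\,\overline{\sgn u'}$ and $t=|uu'|$, so that $u\overline{u'}=t\tau$. Then $|1-\tau|\le|1-t\tau|+|t-1|\le2|1-t\tau|$, which is \eqref{eq:sgn}. For \eqref{eq:wronski}, take determinants in
\[
\begin{pmatrix}H(z,z)&H(z,z')\\H(z',z)&H(z',z')\end{pmatrix}=W\begin{pmatrix}1&0\\0&-1\end{pmatrix}W^*,\qquad W=\begin{pmatrix}X(z)&Y(z)\\X(z')&Y(z')\end{pmatrix}.\qedhere
\]
\end{proof}

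\begin{proposition}\label{prop:disc}
Let $u$ be holomorphic on the unit disc $\mathbb D$ and let $\lambda=\lVert|u|^2-1\rVert_{L^2(\mathbb D)}$. Then
\[
|u'(0)|+\big||u(0)|-1\big|\le C\lambda .
\]
\end{proposition}
\begin{proof}
Fix a smooth function $\chi\ge0$ with compact support in $\mathbb D$ which equals one on $\frac34\mathbb D$. Since $\nabla^2|u|^2=4|u'|^2$,
\[
4\int\chi|u'|^2=\int(|u|^2-1)\nabla^2\chi\le C\lambda .
\]
By the sub-mean value inequality, $|u'|\le C\sqrt\lambda$ on $\frac12\mathbb D$. At some point of $\frac12\mathbb D$ we have $(|u|-1)^2\le||u|^2-1|\le C\lambda$. Hence $||u|-1|\le C\sqrt\lambda$ on all of $\frac12\mathbb D$. This proves the claim when $\lambda\ge\lambda_0$, for any fixed $\lambda_0>0$.

If $\lambda<\lambda_0$ and $\lambda_0$ is small enough, then $1/2\le|u|\le3/2$ on $\frac12\mathbb D$. In that case $\log|u|$ is harmonic on $\frac12\mathbb D$, with $L^2$-norm at most $2\lambda$. Its value and its gradient at the origin are thus bounded by $C\lambda$. Since $|\nabla\log|u||=|u'|/|u|$, the claim follows.
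\end{proof}

\section{Proofs of the formulae from section \ref{sec:pre}}\label{app:formulae}

\begin{proof}[Proof of lemma \ref{lem:shift}]
Let $U(m,n)f(\ell)=f(\ell-m)\ee^{2\pi\ii\ell n/L}$, so that $X(z)=\langle x,U(z)g\rangle$. The matrices $L^{-1/2}U(\zeta)$ form an orthonormal basis of $\C^{L\times L}$, in which $xx^*$ has the coefficients $\A[x](\zeta)$. Therefore
\[
H(z+h,z)=\big\langle(xx^*-yy^*)U(z)g,U(z+h)g\big\rangle=\frac1{\sqrt L}\sum_\zeta D(\zeta)\big\langle U(\zeta)U(z)g,U(z+h)g\big\rangle .
\]
The matrix $U(z+h)$ is a unimodular multiple of $U(z)U(h)$. Moreover, $U(z)^*U(\zeta)U(z)=\chi_\zeta(z)U(\zeta)$, where the functions $\chi_\zeta(z)=\ee^{2\pi\ii(\zeta_2z_1-\zeta_1z_2)/L}$ are distinct characters of $\Z_L^2$. Hence
\[
|H(z+h,z)|=\frac1{\sqrt L}\Big|\sum_\zeta D(\zeta)\,\langle U(\zeta)g,U(h)g\rangle\,\chi_\zeta(z)\Big| .
\]
Now square, sum over $z$, and use $|\langle U(\zeta)g,U(h)g\rangle|=\sqrt L\,|\A[g](\zeta-h)|$.
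\end{proof}

\begin{proof}[Proof of lemma \ref{lem:series}]
Multiplying \eqref{eq:ext} by its conjugate and completing the square, we get
\[
|X(m,n)|^2=\frac{\sqrt2}w\sum_{\mu,\ell\in\Z}x(\ell)\overline{x(\ell-\mu)}\,\ee^{-\pi\mu^2/(2w^2)}\ee^{-2\pi(m-\ell+\mu/2)^2/w^2}\ee^{-2\pi\ii\frac{\mu n}L}.
\]
Split the sum over $\ell$ into residue classes modulo $L$, and apply Poisson's formula
\[
\frac{\sqrt2}w\sum_{j\in\Z}\ee^{-2\pi(s-jL)^2/w^2}=\frac1L\sum_{\nu\in\Z}\ee^{-\pi\nu^2w^2/(2L^2)}\ee^{2\pi\ii\frac{\nu s}L}
\]
with $s=m-\ell+\mu/2$. This gives \eqref{eq:series}.

Next, restrict \eqref{eq:series} to integer points and group the terms by the residues of $(\mu,\nu)$. Comparison with \eqref{eq:amb} yields \eqref{eq:theta} with both sides multiplied by $\A[x](m,n)$. For each $(m,n)$ there is an $x$ for which this factor is nonzero, for instance an eigenvector of $U(m,n)$. So \eqref{eq:theta} holds.

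Finally, if $\Lambda\ge1$ and $|t|\le\Lambda/2$, then
\[
\sum_{j\in\Z}\ee^{-\frac\pi2((t+j\Lambda)^2-t^2)}\le\sum_{j\in\Z}\ee^{-\frac\pi2(j^2-|j|)}\le4 .
\]
Using this for $(t,\Lambda)=(m/w,L/w)$ and for $(t,\Lambda)=(nw/L,w)$, we obtain \eqref{eq:period}.
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:gauss}]
Consider the same two pairs $(t,\Lambda)$. Both satisfy $\Lambda^2\ge2$. If $2\Lambda|t|\le\Lambda^2-1$, then
\[
\sum_{j\ne0}\ee^{-\frac\pi2((t+j\Lambda)^2-t^2)}=\sum_{j\ge1}2\cosh(\pi j\Lambda t)\,\ee^{-\frac\pi2j^2\Lambda^2}\le\sum_{j\ge1}\Big(\ee^{-\frac\pi2(2j^2-j)}+\ee^{-\frac\pi2(2j^2+j)}\Big)<0.22 .
\]
Suppose that both pairs satisfy this condition. Then the terms with $(j,k)\ne(0,0)$ in \eqref{eq:theta} have total modulus at most $(1.22^2-1)\gamma_w(m,n)<\gamma_w(m,n)/2$. Hence $\gamma_w(m,n)\le2\sqrt L\,|\A[g_w](m,n)|$.

If one pair violates the condition, then $t^2>\Lambda^2/4-1/2$ for that pair. It follows that $\gamma_w(m,n)\le\ee^{\pi/4}\ee^{-\pi\Lambda^2/8}\le\eta$. For $w=\sqrt L$, the two conditions read $2|m|\le L-1$ and $2|n|\le L-1$. If $L$ is odd, they hold on all of $\Z_L^2$.
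\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{ABHLS} L.~D. Abreu, P.~Balazs, N.~Holighaus, F.~Luef and M.~Speckbacher. Time-frequency analysis on flat tori and Gabor frames in finite dimensions. arXiv:2209.04191.
\bibitem{ADGY} R.~Alaifari, I.~Daubechies, P.~Grohs and R.~Yin. Stable phase retrieval in infinite dimensions. \emph{Found. Comput. Math.} 19, 2019.
\bibitem{AG} R.~Alaifari and P.~Grohs. Gabor phase retrieval is severely ill-posed. \emph{Appl. Comput. Harmon. Anal.} 50, 2021.
\bibitem{APTW} R.~Alaifari, B.~Pineau, M.~A. Taylor and M.~Wellershoff. Cheeger's constant for the Gabor transform and ripples. arXiv:2512.18058.
\bibitem{AW} R.~Alaifari and M.~Wellershoff. Stability estimates for phase retrieval from discrete Gabor measurements. \emph{J. Fourier Anal. Appl.} 27, paper no.~6, 2021. Numbering as in arXiv:1901.05296.
\bibitem{BDPTR} S.~Bertolini, J.~de Dios Pont, B.~Pineau, M.~A. Taylor and J.~P.~G. Ramos. $L^2$-stability for STFT phase retrieval. arXiv:2605.20527.
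\bibitem{CCD} J.~Cahill, P.~G. Casazza and I.~Daubechies. Phase retrieval in infinite-dimensional Hilbert spaces. \emph{Trans. Amer. Math. Soc. Ser. B} 3, 2016.
\bibitem{CXY} Y.~Chen, X.~Xi and C.~L. Yu. Entry-specific matrix estimation under arbitrary sampling patterns through the lens of network flows. arXiv:2409.03980.
\bibitem{CDDL} C.~Cheng, I.~Daubechies, N.~Dym and J.~Lu. Stable phase retrieval from locally stable and conditionally connected measurements. arXiv:2006.11709.
\bibitem{FKM} F.~Filbir, F.~Krahmer and O.~Melnyk. On recovery guarantees for angular synchronization. arXiv:2005.02032.
\bibitem{FG} H.~F\"uhr and M.~Getter. Cheeger bounds for stable phase retrieval in reproducing kernel Hilbert spaces. arXiv:2512.24169.
\bibitem{GR19} P.~Grohs and M.~Rathmair. Stable Gabor phase retrieval and spectral clustering. \emph{Comm. Pure Appl. Math.} 72, 2019.
\bibitem{GR21} P.~Grohs and M.~Rathmair. $L^2$-stability analysis for Gabor phase retrieval. arXiv:2108.06154.
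\bibitem{IMP} M.~A. Iwen, S.~Merhi and M.~Perlmutter. Lower Lipschitz bounds for phase retrieval from locally supported measurements. arXiv:1806.08262.
\bibitem{IPSV} M.~A. Iwen, B.~Preskitt, R.~Saab and A.~Viswanathan. Phase retrieval from local measurements: improved robustness via eigenvector-based angular synchronization. \emph{Appl. Comput. Harmon. Anal.} 48, 2020.
\bibitem{Levin} B.~Ja. Levin. \emph{Distribution of zeros of entire functions}. Revised edition, American Mathematical Society, 1980.
\bibitem{Li} D.~Li. Explicit full-spark Gabor windows with quantitative phase retrieval. arXiv:2609.09614.
\bibitem{PMVI} M.~Perlmutter, S.~Merhi, A.~Viswanathan and M.~Iwen. Inverting spectrogram measurements via aliased Wigner distribution deconvolution and angular synchronization. \emph{Inf. Inference} 10, 2021.
\bibitem{PS} B.~Preskitt and R.~Saab. Admissible measurements and robust algorithms for ptychography. arXiv:1910.03027.
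\bibitem{R} M.~Rathmair. Stable STFT phase retrieval and Poincar\'e inequalities. arXiv:2407.00398.
\bibitem{RMG} M.~Ruzzi, M.~A. Marchiolli and D.~Galetti. Extended Cahill--Glauber formalism for finite-dimensional spaces: I. \emph{J. Phys. A} 38, 2005.
\end{thebibliography}

\end{document}
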